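# Connected components in branch-and-cut: a dichotomy for exact optimality proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Presolvers split a mixed integer program (MIP) into independent components and solve them separately. We study when branch-and-cut can do without this step, for bounded rational MIPs solved to exact optimality. Branching may use arbitrary linear disjunctions on the integer variables. Split cuts, or more generally cuts derived from a fixed number of integer linear forms, are free in number and rank. Both disjunctions and cuts may mix the components. For $k$ independent copies of any fixed MIP, either $O(k)$ cuts suffice without branching, or every tree has $2^{\Omega(k)}$ leaves. The second case occurs exactly when cuts alone cannot solve one copy. More generally, $h$ such components, each with at most $p$ integer variables of range at most $U$, force $2^{h/(U+1)^C}$ leaves, where $C$ depends only on $p$. A construction based on the Chinese remainder theorem shows that a polynomial loss in $U$ is in general unavoidable. The main tool is a density theorem for products of lattice point sets.

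**Mathematics Subject Classification** Primary 90C11 · 90C57; Secondary 52B20 · 68Q17

## 1 Introduction

A mixed integer program often falls apart into subproblems that share no variable. Gamrath et al. [12] detect these connected components during presolving and solve the small ones on their own. They report large reductions on supply chain instances, and they expect separate solving to be faster than joint solving in general. The technique is now standard [1]. We ask whether it achieves anything that branch-and-cut could not achieve by itself with the best possible disjunctions and cuts.

For branching on single variables, Basu et al. [3] and Cheng and Basu [5] give products of 0/1 problems that need exponential trees. A constant number of cuts per component solves these examples. For general disjunctions, Gläser and Pfetsch [13] show that a product of two integer-free polytopes is exactly as hard to refute as its easier factor. The lower bounds in [7,10,13] concern particular families, and they either count the cuts or forbid them. On the other hand, Cook et al. [6] found a MIP that no finite number of split cuts solves. Basu et al. [4] and Del Pia [9] characterized this behavior. Such a component forces at least one branching. These results leave open whether a few branchings, on disjunctions that involve all components, can serve all of them at once.

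We answer this question for every MIP over a rational polytope. Call it *hard* if the permitted cuts cannot prove its optimal value without branching. We show that $k$ copies of any hard MIP need $2^{\Omega(k)}$ leaves, however many cuts are added. Solving the copies separately takes $O(k)$ leaves. For split cuts, decomposition therefore gives an exponential gain exactly when the objective inequality of one copy has infinite split rank. To our knowledge, this is the first such classification for branch-and-cut with general disjunctions. Independence alone does not imply it: we also construct $k$ different hard components, with ranges $O(k\log k)$, that can be solved together with $k+1$ leaves.

The lower bounds concern exact optimality. The model has no branching on continuous variables, no new variables, and no reductions that discard optimal solutions. A hard MIP must have continuous variables, non-binary integer variables, and several optimal solutions. All other MIPs fall on the linear side of the dichotomy.

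Section 2 fixes the model. In Sect. 3 we describe hard problems by *rigid sets* of optimal solutions. Section 4 shows that dense subsets of a power of a rigid set contain rigid sets. We derive the main theorem in Sect. 5, give the construction with $k+1$ leaves in Sect. 6, and list open questions in Sect. 7.

## 2 Notation and basics

Throughout, a MIP is a feasible problem

$$z=\min\{c^Tw \mid w=(x,y)\in P,\ x\in\mathbb Z^p\} \tag{1}$$

with a rational polytope $P$ and a rational vector $c$. We call $x$ the *integer part* of $w$, even when it is fractional. An *optimal part* is the integer part of an optimal solution. An integer variable has *range at most $U$* if its integer values on $P$ lie among $U+1$ consecutive integers. For $C\subseteq\mathbb R^p$ let $P(C)=\{w\in P\mid x\in C\}$. Logarithms have base 2.

The *sum* of MIPs $P_1,\dots,P_k$ has the polytope $P_1\times\dots\times P_k$ and the sum of their objectives. The $P_i$ are its *components*.

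**Definition 1** Let $d\ge1$. A *cut of order $d$* for a polytope $Q$ is a rational inequality that is valid for $\{w\in Q\mid Gx\in\mathbb Z^d\}$ for some $G\in\mathbb Z^{d\times p}$. We say that $Q\subseteq P$ can be *closed* if finitely many successive cuts of order $d$ lead to a polytope on which $c^Tw\ge z$. The MIP is *$d$-hard* if $P$ cannot be closed.

These are the lattice cuts of Dash et al. [8]. They include $d$-branch split cuts and cuts from lattice-free sets in $\mathbb R^d$. Every split cut has order 1, and every cut of order 1 follows from finitely many split cuts. The split closure is described by finitely many split cuts [2,6]. Hence a MIP is 1-hard if and only if $c^Tw\ge z$ has infinite split rank. If $p\le d$, the MIP is not $d$-hard.

**Definition 2** A *certificate of order $d$ with $L$ leaves* consists of rational polyhedra $C_1,\dots,C_L\subseteq\mathbb R^p$ that cover the integer parts of all feasible solutions, such that every $P(C_l)$ can be closed.

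A cut for $Q$ is also a cut for every polytope contained in $Q$. In a branch-and-cut tree, all cuts can therefore be postponed to the leaves. So every tree that proves optimality with cuts of order $d$ and linear disjunctions on $x$ yields a certificate with the same number of leaves. The disjunctions may have any number of terms and arbitrarily large coefficients.

## 3 Rigid sets

Cuts fail when the relaxation has a better point above a set of optimal parts that no disjunction can take apart. We fix $d$ for the rest of the paper.

### 3.1 Obstructions

**Definition 3** A finite nonempty set $Y\subseteq\mathbb Z^p$ is *$d$-rigid*, or *rigid*, if $\operatorname{relint}\operatorname{conv}(GY)$ contains an integer point for every $G\in\mathbb Z^{d\times p}$. An *obstruction* of (1) is a rigid set $Y$ of optimal parts such that $P(\operatorname{conv}Y)$ contains a point with $c^Tw<z$.

A set is 1-rigid if no integer linear form takes exactly two consecutive values on it. Rigidity is invariant under integer translations. It can be tested within the lattice $\mathbb Z^p\cap\operatorname{aff}Y$, because integer affine maps on this lattice extend to $\mathbb Z^p$.

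*Example 1* Let $p=d+1$. Following [6,16], minimize $-y$ subject to

$$0\le y\le x_j\quad(j=1,\dots,p),\qquad x_1+\dots+x_p+y\le p .$$

Every feasible solution has $y=0$, but $y=p/(p+1)$ is possible above the centroid of $Y=\{0,pe_1,\dots,pe_p\}$. Each $GY$ has the form $pZ$ for an integer set $Z$ of dimension less than $p$. Take an affine basis of $Z$ and positive integer weights with sum $p$. The weighted sum is an integer point of $\operatorname{relint}\operatorname{conv}(pZ)$. Thus $Y$ is an obstruction.

**Lemma 1** *Let $Y$ be a set of optimal parts, and let the polytope $Q\subseteq P$ contain all optimal solutions with integer part in $Y$. If $Q(\operatorname{conv}Y)$ has a point with $c^Tw<z$, then every $x\in\operatorname{relint}\operatorname{conv}Y$ is the integer part of such a point.*

*Proof* Let $\bar x$ be the integer part of the given point. Write $x=\theta\bar x+(1-\theta)x'$ with $0<\theta\le1$ and $x'\in\operatorname{conv}Y$. Some convex combination of optimal solutions in $Q$ has integer part $x'$. Combine it with the given point. □

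The following characterization is a version of Del Pia's theorem [9] for our cuts. We include a proof. The limit argument in its first case goes back to Owen and Mehrotra [19].

**Theorem 1** *If a polyhedron $C$ contains an obstruction, then $P(C)$ cannot be closed. If (1) has no obstruction, then $P$ can be closed. In particular, (1) is $d$-hard if and only if it has an obstruction.*

*Proof* Let $Y\subseteq C$ be an obstruction. The assumptions of Lemma 1 hold for $Q=P(C)$, and we show that every cut preserves them. A cut removes no feasible solution. If it uses the matrix $G$, rigidity gives an $x\in\operatorname{relint}\operatorname{conv}Y$ with $Gx\in\mathbb Z^d$. By Lemma 1 there is a point of value less than $z$ above $x$, and this point satisfies the cut.

For the second statement, let $\varphi(w)$ be a rational affine function that is nonnegative on all feasible solutions. Let $Y(\varphi)$ be the set of integer parts of feasible solutions with $\varphi=0$. Assume that

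$$\varphi\ge0\ \text{ on }P(\operatorname{conv}Y')\quad\text{for every rigid }Y'\subseteq Y(\varphi). \tag{2}$$

We show by induction on $|Y(\varphi)|$ that $\varphi\ge0$ can be derived by cuts. Taking $\varphi=c^Tw-z$ then finishes the proof.

Write $Y=Y(\varphi)$. By compactness, for every affine $\psi(x)$ and all small $\varepsilon>0$, the function $\varphi+\varepsilon\psi$ is positive on the feasible solutions with $x\notin Y$.

*Case 1: $Y$ is empty.* Let $P^0=P$ and $P^{t+1}=\operatorname{conv}\{w\in P^t\mid x_j\in\mathbb Z\}$, where $j$ runs cyclically through $1,\dots,p$. Each step adds finitely many cuts. For decreasing compact sets, convex hulls commute with intersections. Hence $P^\infty=\bigcap_tP^t$ equals $\operatorname{conv}\{w\in P^\infty\mid x_j\in\mathbb Z\}$ for every $j$, and its extreme points are feasible solutions. So $\varphi>0$ on $P^\infty$, and by compactness on some $P^t$.

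*Case 2: $Y$ is rigid.* By (2) and LP duality, there is a rational affine $\psi(x)$ with $\psi\le0$ on $Y$ and $\varphi+\psi\ge0$ on $P$. By the definition of $Y$, we have $\psi=0$ on $Y$. If $\psi$ vanishes identically, we are done. Otherwise it is a positive multiple of some $g^Tx-g_0$ with integral $g$ and $g_0$. Then $\varphi\ge0$ holds on $P$ wherever $g^Tx\le g_0$. By Case 1 we can derive $\varphi+\varepsilon(g_0+1-g^Tx)\ge0$, which gives $\varphi\ge0$ wherever $g^Tx\ge g_0+1$. Now $\varphi\ge0$ is a split cut.

*Case 3: $Y$ is nonempty and not rigid.* Choose $G$ such that $\operatorname{relint}\operatorname{conv}(GY)$ has no integer point. On $P$, the map $Gx$ takes finitely many values $u\in\mathbb Z^d$. For each of them, separation gives a rational affine $\psi_u$ with $\psi_u(u)\le0$ that is nonnegative and not identically zero on $GY$. For small $\varepsilon$, the function $\varphi_u=\varphi+\varepsilon\psi_u(Gx)$ is nonnegative on feasible solutions, and

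$$Y(\varphi_u)=\{x\in Y\mid\psi_u(Gx)=0\}\subsetneq Y.$$

It agrees with $\varphi$ above $\operatorname{conv}Y(\varphi_u)$, so it satisfies (2). By induction we derive all inequalities $\varphi_u\ge0$. They imply $\varphi\ge0$ wherever $Gx\in\mathbb Z^d$, so $\varphi\ge0$ is a cut of order $d$. □

A single point is never an obstruction, and rigid subsets of $\{0,1\}^p$ are single points. Without continuous variables, the objective is constant on $\operatorname{conv}Y$. This proves the necessary conditions for hardness stated in Sect. 1.

### 3.2 Small witnesses

A lattice polytope is *hollow* if its relative interior has no lattice point. Nill and Ziegler [17] proved that, up to unimodular equivalence, only finitely many hollow lattice polytopes of dimension $e$ admit no lattice projection onto a hollow lattice polytope of dimension $e-1$.

**Lemma 2** *There is an $N=N(d)$ with the following property. If a finite nonempty set $R$ of integer points is not rigid, then there is an integer matrix $G$ with $d$ rows such that $\operatorname{conv}(GR)$ is hollow and the values of each row on $R$ lie among $N$ consecutive integers.*

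*Proof* Choose $G$ such that $\operatorname{conv}(GR)$ is hollow and has the smallest possible dimension. Integer affine maps on $\mathbb Z^d\cap\operatorname{aff}(GR)$ extend to $\mathbb Z^d$. They can be composed with $G$, after dropping constant terms and adding zero rows. By minimality, $\operatorname{conv}(GR)$ has no hollow projection of smaller dimension. It is therefore equivalent to one of finitely many polytopes. Compose $G$ with this equivalence. □

**Lemma 3** *Every obstruction in $\mathbb Z^p$ contains an obstruction whose cardinality is bounded by a function of $d$ and $p$.*

*Proof* Let $Y$ be an obstruction, and work in the lattice of its affine hull. Let $Y_0\subseteq Y$ be the vertex set of a full-dimensional simplex of maximum volume, translated so that $0\in Y_0$. Every point of $Y$ is a linear combination of $Y_0\setminus\{0\}$ with coefficients in $[-1,1]$.

At most $(2N)^{dp}$ integer matrices $G$ satisfy $GY_0\subseteq(-N,N)^d$. Each of them maps $Y$ into $[-pN,pN]^d$. Form $Y'$ by adding to $Y_0$, for each such $G$, one preimage in $Y$ of each point of $GY$. Then $GY'=GY$ for all these matrices, so $Y'$ is rigid by Lemma 2. Since $Y'$ has the same affine hull as $Y$, its centroid lies in $\operatorname{relint}\operatorname{conv}Y$. By Lemma 1, $Y'$ is an obstruction. □

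## 4 Dense subsets of products

If a certificate for $k$ copies has few leaves, one leaf contains a dense subset of $Y^k$. We need an obstruction inside this subset. It is not enough to let some factors run jointly through $Y$ while the others stay fixed. Indeed, the words with prescribed balanced letter frequencies have density $k^{-O(1)}$ and contain no such configuration. The following theorem finds a rigid subset nevertheless.

**Theorem 2** *For all $d,p,n$ there is a $c>0$ with the following property. Let $U\ge1$, let $Y\subseteq\{0,\dots,U\}^p$ be a $d$-rigid set with $n$ points, and put $\delta=c/\log(U+1)$. Then every $S\subseteq Y^k$ with $|S|>2^{-\delta k}n^k$ contains a $d$-rigid set whose projection to some factor is all of $Y$.*

We look for a subset on which every integer form with few values agrees, up to a constant, with an *integer* form on few factors. It will be the minimizer of a potential function. Fixing factors to restore density is an idea from Göös et al. [14], and our treatment of equations resembles the closure of Efremenko et al. [11]. The additional difficulty is integrality: modulo the equations of a subset, an integer form can agree with a fractional form on a single factor. Section 4.2 controls this effect.

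We may assume $n\ge2$. After passing to the lattice of the affine hull, we may also assume that $0\in Y$ and that $Y$ spans $\mathbb R^p$. Let

$$\Lambda=\{e\in\mathbb Q^p\mid e^Ta\in\mathbb Z\text{ for all }a\in Y\}\supseteq\mathbb Z^p,\qquad m=2\,|\Lambda/\mathbb Z^p| .$$

The number $m/2$ is the index of the lattice generated by $Y$. It is at most the absolute value of a nonzero maximal minor of independent difference vectors in the original coordinates. Hence $\log m=O(\log(U+1))$, with a constant depending only on the original dimension. With $N$ from Lemma 2, put

$$\rho=\lceil\log N\rceil+1,\qquad M=2np\cdot16^{3(\rho+1)},\qquad \alpha=\frac1{3np\log m},\qquad \gamma=\frac{\alpha}{7dM\,n^{2dM}} .$$

It suffices to prove the theorem with $\delta=\gamma$.

### 4.1 The cost of equations

For $R\subseteq Y^k$ and $J\subseteq\{1,\dots,k\}$, let $R_J$ be the projection of $R$ to the factors in $J$. A form $e\in(\mathbb Q^p)^F$ acts by $e^Tx=\sum_{i\in F}e_i^Tx_i$. It is *supported on $J$* if $e_i=0$ for $i\notin J$.

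**Definition 4** A *state* $(F,R,V)$ consists of a set $F\subseteq\{1,\dots,k\}$, a nonempty set $R\subseteq S$ whose points agree outside $F$, and a subspace $V\subseteq(\mathbb Q^p)^F$ of forms that are constant on $R$. We require $V$ to be *spread*, meaning that

$$r(J):=\dim\{e\in V\mid e\text{ is supported on }J\}\le |J|/M\qquad\text{for all }J\subseteq F .$$

The *deficiency* of $J\subseteq F$ is $D(J)=\log(n^{|J|}/|R_J|)$.

The deficiency is nonnegative and nondecreasing in $J$. Spread equations cause a large deficiency, as we show with the Fourier method of Halász [15].

**Lemma 4** *In every state, $D(J)\ge3(\rho+1)\,r(J)$ for all $J\subseteq F$.*

*Proof* Let $W$ be the space of forms in $V$ supported on $J$, and assume that $t=\dim W\ge1$. Put $H=M/2$ and $s=\lceil t/2\rceil$.

We choose disjoint sets $J_1,\dots,J_H\subseteq J$, each with at most $t$ indices, such that the restriction of $W$ to each has rank at least $s$. This can be done greedily. The union of the sets chosen so far has at most $Ht$ indices, so it supports a subspace of dimension at most $t/2$. The restriction of $W$ to the remaining indices thus has rank at least $s$, and at most $t$ of them give the same rank.

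Take an $s$-dimensional subspace of $W$ on which all $H$ restrictions are injective. An integral basis of it defines matrices $A_i\in\mathbb Z^{s\times p}$ such that $\sum_{i\in J}A_ix_i$ is constant on $R_J$. Fourier inversion for a uniformly random $x\in Y^J$ gives

$$2^{-D(J)}\le\int_{[0,1]^s}\prod_{i\in J}|f_i(\theta)|\,d\theta,\qquad f_i(\theta)=\frac1n\sum_{a\in Y}e^{2\pi\mathrm i\,\theta^TA_ia}.$$

Let $\|\tau\|$ be the distance from $\tau$ to $\mathbb Z$. We have $1-|\cos\pi\tau|\ge4\|\tau\|^2$. Pairing the terms for $0$ and $a$ therefore gives

$$|f_i(\theta)|\le\exp\left(-8\|\theta^TA_ia\|^2/n\right)\qquad\text{for every }a\in Y.$$

For fixed $j$, the vectors $A_ia$ with $i\in J_j$ and $a\in Y$ span $\mathbb R^s$. Select a basis $b_1,\dots,b_s$ among them. At most $p$ of its members belong to the same $i$, so

$$\prod_{i\in J_j}|f_i(\theta)|\le\exp\Big(-\frac8{np}\sum_{l=1}^s\|\theta^Tb_l\|^2\Big).$$

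The map $\theta\mapsto(\theta^Tb_l)_l$ is a surjective endomorphism of the torus and preserves its measure. Hölder's inequality for the $H$ sets $J_j$ now yields

$$2^{-D(J)}\le\Big(\int_{\mathbb R}e^{-8H\tau^2/(np)}\,d\tau\Big)^s=\Big(\frac{\pi np}{8H}\Big)^{s/2}\le2^{-3(\rho+1)t}.\qquad\square$$

### 4.2 Residues

Given a state, let $E=V\cap\Lambda^F$. This lattice has rank $\dim V$. Its image $\bar E$ in the finite group $(\Lambda/\mathbb Z^p)^F$ is the *residue group* of the state.

For a prime $q$, let $r_q(J)$ be the $\mathbb F_q$-dimension of the kernel of

$$E/qE\longrightarrow(\Lambda/q\Lambda)^{F\setminus J}.$$

Since $E\cap q\Lambda^F=qE$, we have $r_q(\emptyset)=0$. Let $r^*(J)$ be the maximum of $r_q(J)$ over the primes $q$ dividing $m$. Congruences also cause deficiency, by a pivot count like that of Odlyzko [18].

**Lemma 5** *In every state, $D(J)\ge r^*(J)/(np)$ for all $J\subseteq F$.*

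*Proof* The kernel above embeds in $(\Lambda/q\Lambda)^J$. For each of its elements $e$, the sum $\sum_{i\in J}e_i^Tx_i$ is constant modulo $q$ on $R_J$. By Gaussian elimination, at least $r_q(J)/p$ indices $i$ occur as the last nonzero factor of such an element.

A form $e_i\in\Lambda\setminus q\Lambda$ is not constant modulo $q$ on $Y$, because $0\in Y$. At each of these indices, the earlier factors of a point of $R_J$ therefore leave at most $n-1$ choices for $x_i$. The claim follows from $\log(n/(n-1))\ge1/n$. □

The residue group can grow when equations are added or factors are removed. The next lemma bounds this growth.

**Lemma 6** *Let $K\subseteq F$, and let $\operatorname{pr}$ denote projection to $F\setminus K$. Let $V'\subseteq(\mathbb Q^p)^{F\setminus K}$ be a subspace containing $\operatorname{pr}V$, and let $\bar E'$ be the image of $E'=V'\cap\Lambda^{F\setminus K}$ in $(\Lambda/\mathbb Z^p)^{F\setminus K}$. Then*

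$$|\bar E'|\le|\operatorname{pr}\bar E|\cdot m^{\dim V'-\dim V+r^*(K)} .$$

*Proof* Since $m\Lambda\subseteq\mathbb Z^p$, the group $\bar E'/\operatorname{pr}\bar E$ is a quotient of $B=E'/(\operatorname{pr}E+mE')$. For a prime $q$ dividing $m$, the kernel of $E/qE\to E'/qE'$ has dimension at most $r_q(K)$. The cokernel is $B/qB$, so its dimension is at most $\dim V'-\dim V+r^*(K)$. The finite abelian group $B$ is thus generated by that many elements, and its exponent divides $m$. □

### 4.3 Finding a rigid subset

Define the potential of a state by

$$\Psi=D(F)+\gamma\,(k-|F|)-\rho\dim V+\alpha\big(\log|\bar E|-\dim V\cdot\log m\big).$$

It takes only finitely many values. From now on, $(F,R,V)$ is a state of minimum potential.

Since $\alpha\log m\le1$, Lemma 4 gives $\Psi\ge\gamma(k-|F|)$. The state $(\{1,\dots,k\},S,\{0\})$ has potential less than $\gamma k$. Hence $F\ne\emptyset$.

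**Lemma 7** *For all $J\subseteq F$ the following hold.*

(i) *If $|J|\le2dM$, then $R_J=Y^J$.*

(ii) *$r(J)\le|J|/(2M)$.*

(iii) *If $|J|\le2M$, then no nonzero element of $\bar E$ is supported on $J$.*

*Proof* Choose $K$ with $J\subseteq K\subseteq F$ that maximizes $Mr(K)-|K|$. Comparison with $J$ gives $|K|\le|J|+Mr(K)$.

Let $V'$ be the projection of $V$ to $F\setminus K$. It has dimension $\dim V-r(K)$. For $J'\subseteq F\setminus K$, its forms supported on $J'$ make up a space of dimension $r(K\cup J')-r(K)$. This is at most $|J'|/M$ by the choice of $K$, so $V'$ is spread.

Let $R'$ be a largest subset of $R$ whose points agree on $K$. Then $(F\setminus K,R',V')$ is a state. Since $|R'|\ge|R|/|R_K|$, its total deficiency is at most $D(F)-D(K)$.

Put $\sigma=1$ if some nonzero element of $\bar E$ is supported on $J$, and $\sigma=0$ otherwise. Then $|\operatorname{pr}\bar E|\le2^{-\sigma}|\bar E|$. By minimality and Lemma 6, the potential $\Psi'$ of the new state satisfies

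$$\begin{aligned}0\le\Psi'-\Psi&\le-D(K)+\gamma|K|+\rho\,r(K)+\alpha\,r^*(K)\log m-\alpha\sigma\\&\le-D(K)+\gamma|J|+(\rho+1)\,r(K)+\frac{r^*(K)}{3np}-\alpha\sigma,\end{aligned}$$

where we used $\gamma M\le1$. By Lemmas 4 and 5, the third and fourth terms are each at most $D(K)/3$. Since $D(J)\le D(K)$, we obtain

$$D(J)/3+\alpha\sigma\le\gamma|J| . \tag{3}$$

For $|J|\le2dM$, this gives $D(J)\le6dM\gamma<n^{-2dM}$. A missing point in $R_J$ would give $D(J)\ge n^{-|J|}$, which proves (i). Lemma 4 and (3) give $r(J)\le\gamma|J|$, which proves (ii). Finally, (iii) follows from (3) and $2M\gamma<\alpha$. □

**Lemma 8** *Let $g\in(\mathbb Z^p)^k$ take at most $N$ values on $R$. Then there is an integer form $\chi$, supported on fewer than $2M$ indices of $F$, such that $g-\chi$ is constant on $R$.*

*Proof* The factors outside $F$ are constant, so we may regard $g$ as a form on $F$. If $g\in V$, take $\chi=0$. Otherwise let $V^+=V+\mathbb Qg$, and let $R^+$ be a largest level set of $g$ in $R$.

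If $V^+$ were spread, then $(F,R^+,V^+)$ would be a state. By Lemma 6 with $K=\emptyset$, its potential would be at most $\Psi+\log N-\rho<\Psi$. Hence there is a set $J\subseteq F$ that supports a subspace of $V^+$ of dimension greater than $|J|/M$. This dimension is at most $r(J)+1$. By Lemma 7(ii), it exceeds $r(J)$, and $|J|<2M$. So there is an $e\in V$ such that $\chi=g+e$ is supported on $J$.

It remains to show that $\chi$ is integral. Its values on $R$ differ by integers, since $e$ is constant there. We have $R_J=Y^J$ by Lemma 7(i), and $0\in Y$. Hence $\chi_i\in\Lambda$ for all $i$, and $e=\chi-g$ belongs to $E$. The residue of $e$ equals that of $\chi$, so it is supported on $J$. By Lemma 7(iii), it is zero. □

*Proof of Theorem 2* By Lemma 7(i), $R$ projects onto $Y$ in every factor of the nonempty set $F$. Suppose that $R$ is not rigid, and take $G$ from Lemma 2. Apply Lemma 8 to its $d$ rows. This gives a set $J\subseteq F$ with $|J|\le2dM$, integer matrices $G_i$, and an integer vector $u$ such that

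$$Gx=u+\sum_{i\in J}G_ix_i\qquad\text{for all }x\in R.$$

Since $R_J=Y^J$, the set $GR$ is the Minkowski sum $u+\sum_{i\in J}G_iY$. Therefore

$$\operatorname{relint}\operatorname{conv}(GR)=u+\sum_{i\in J}\operatorname{relint}\operatorname{conv}(G_iY).$$

Every summand contains an integer point, because $Y$ is rigid. So $\operatorname{conv}(GR)$ is not hollow, a contradiction. □

## 5 Connected components

We can now relate the amount of branching in a sum to the number of its hard components.

**Theorem 3** *For every $p$ there is a constant $C$ such that the following holds for all $d,U\ge1$. Let a sum of MIPs of the form (1) have exactly $h$ components that are $d$-hard. Assume that each of these has at most $p$ integer variables, all of range at most $U$.*

(i) *Every certificate of order $d$ has at least $2^{h/(U+1)^C}$ leaves.*

(ii) *There is a branch-and-cut tree with at most $(U+1)^{ph}$ leaves that branches on single variables and uses cuts of order $d$ only at the root, each within one component.*

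*Proof* For (ii), close every component that is not hard, and then enumerate the integer variables of the hard components.

For (i), we may assume $h\ge1$, so that $d<p$. Translate the integer variables of the hard components into $\{0,\dots,U\}$. By Theorem 1 and Lemma 3, each hard component has an obstruction whose cardinality is bounded in terms of $p$. There are at most $(U+1)^{C_1}$ such sets, with $C_1$ depending only on $p$. Hence one set $Y$ is an obstruction for $k\ge h/(U+1)^{C_1}$ components.

Fix an optimal part in each remaining component. This identifies $Y^k$ with a set of optimal parts of the sum. Let $\delta$ be given by Theorem 2, and suppose that a certificate has fewer than $2^{\delta k}$ leaves. Then one leaf contains more than $2^{-\delta k}|Y|^k$ points of $Y^k$. By Theorem 2, it contains a rigid set $R$ that projects onto $Y$ in some component $i$.

Component $i$ has a point with integer part $\bar x\in\operatorname{conv}Y$ whose value is below the optimum of that component. Choose $x\in\operatorname{conv}R$ with $x_i=\bar x$. For $j\ne i$, the vector $x_j$ is a convex combination of optimal parts. It therefore extends to a point of $P_j$ whose value is the optimum of component $j$. Together these points have value less than the optimum of the sum. Thus $R$ is an obstruction, and by Theorem 1 the leaf cannot be closed.

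Every certificate therefore has at least $2^{\delta k}$ leaves. For a suitable $C=C(p)$, we have $\delta k\ge h/(U+1)^C$. □

For fixed $p$ and $U$, the logarithm of the smallest number of leaves is thus $\Theta(h)$. The constants do not depend on the coefficients or on the number of continuous variables.

**Corollary 1** *Fix a MIP of the form (1) and an order $d$. For the sum of $k$ copies, exactly one of the following holds.*

(i) *The MIP is not $d$-hard, and $O(k)$ cuts of order $d$ prove optimality without branching.*

(ii) *The MIP is $d$-hard, and the smallest branch-and-cut tree with cuts of order $d$ has $2^{\Theta(k)}$ leaves.*

*For split cuts, (ii) holds if and only if $c^Tw\ge z$ has infinite split rank. In both cases, solving the copies separately takes $O(k)$ leaves and no cuts.*

By Example 1, case (ii) occurs for every $d$. So cuts of a fixed order cannot replace the detection of components. The effect does not depend on the copies being interchangeable: their objectives may be scaled by different positive rational factors without changing the bound.

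The lower bound also applies to problems that decompose only after a restriction.

**Corollary 2** *Suppose that adding rational linear constraints to a MIP of the form (1) preserves its optimal value and produces a sum as in Theorem 3. Then the bound of Theorem 3(i) holds for the original MIP.*

*Proof* A certificate for the original MIP is a certificate for the restricted one. □

For example, one may fix the first stage of a two-stage stochastic program at rational optimal values. Then $h$ is the number of hard scenario problems.

## 6 Coprime components

One might expect the exponent in Theorem 3 to be independent of $U$. This is false. When the components have coprime residues, a single equation can turn a fractional form of every component into an integer form.

**Theorem 4** *Fix $d\ge1$ and let $p=d+3$. For every $k\ge2$ there are $k$ MIPs that are $d$-hard, each with $p$ integer variables of range $O(k\log k)$, whose sum has the following properties.*

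(i) *A tree with split disjunctions and split cuts proves optimality with $k+1$ leaves.*

(ii) *Every tree whose disjunctions each involve a single component has at least $(1+1/p)^k$ leaves, even with arbitrary cuts of order $d$.*

*Proof* For an integer $m\ge d+1$, let

$$B=\operatorname{conv}\{0,(d+1)e_1,\dots,(d+1)e_{d+2}\},\qquad v=(1,\dots,1,-1,m)\in\mathbb Z^p,$$

and let $T=\operatorname{conv}(B\cup\{v\})$. The component with parameter $m$ minimizes $-y$ subject to

$$x\in T,\qquad 0\le y\le x_p/m,\qquad y\le1-x_p/m .$$

We first show that its optimal value is 0. Suppose that $x\in T$ is integral and $t=x_p/m$ lies strictly between 0 and 1. Then $x_j\ge t$ for $j\le d+1$ and $x_{d+2}\ge-t$, so integrality gives $\sum_{j\le d+2}x_j\ge d+1$. But this sum is at most $td+(1-t)(d+1)<d+1$. Hence all feasible solutions have $x_p\in\{0,m\}$ and $y=0$. The relaxation allows $y=1/2$.

Next we show that the vertex set of $T$ is $d$-rigid. Let $G\in\mathbb Z^{d\times p}$. If $Gv$ lies in the linear hull of $GB$, then $\operatorname{relint}GB\subseteq\operatorname{relint}GT$, and $\operatorname{relint}GB$ contains an integer point as in Example 1.

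Otherwise $e=\dim GB\le d-1$. Let $\psi$ be the primitive integer form on the lattice $\mathbb Z^d\cap G\mathbb R^p$ that vanishes on $GB$ and is positive at $Gv$. Then $H=\psi(Gv)=m\,\psi(Ge_p)\ge m$. The section $\psi=1$ of $GT$ is a translate of $(1-1/H)\,GB$. It contains a translate of an $e$-dimensional lattice simplex dilated by $(d+1)(1-1/H)\ge d>e$. The relative interior of this simplex contains a translate of a closed lattice parallelepiped, and hence a lattice point. As $0<1<H$, this point lies in $\operatorname{relint}GT$. So the vertex set is an obstruction, and the component is $d$-hard.

Now take as parameters the first $k$ primes $m_1,\dots,m_k$ greater than $d$, and let $\mu$ be their product. Put $\chi_i=x_{i,p}/m_i$. The form $g=\mu\sum_i\chi_i$ is integral. Branching on $g\le s\mu-1$ or $g\ge s\mu$, for $s=1,\dots,k$, gives $k+1$ leaves, indexed by $s=0,\dots,k$. Leaf $s$ has optimal value 0, and all its feasible solutions satisfy $\sum_i\chi_i=s$.

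By the Chinese remainder theorem, there is an integer $a_i$ with $a_i\equiv1\pmod{m_i}$ and $a_i\equiv0\pmod{m_j}$ for $j\ne i$. On the feasible solutions of leaf $s$,

$$\chi_i=a_is+\frac{1-a_i}{m_i}\,x_{i,p}-\sum_{j\ne i}\frac{a_i}{m_j}\,x_{j,p}.$$

The right-hand side has integer coefficients, and the left-hand side is 0 or 1. So every $\chi_i$ is constant on any 1-rigid set of optimal parts of the leaf. Above the convex hull of such a set, all continuous variables vanish. The leaf thus has no obstruction for order 1, and by Theorem 1 split cuts close it. This proves (i).

In (ii), the region of every leaf is a product. Consider the $(p+1)^k$ combinations of vertices of the $k$ simplices. If a leaf contains more than $p^k$ of them, it contains all vertices of one simplex together with a fixed vertex of each other simplex. This set is an obstruction. Hence at least $(1+1/p)^k$ leaves are needed. □

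For $p\ge d+3$, the factor $(U+1)^{-C}$ in Theorem 3 therefore cannot be replaced by $(U+1)^{-c}$ with $c<1$, even up to a constant.

## 7 Conclusions

For exact optimality proofs on copies of a fixed bounded rational MIP, branch-and-cut can match the connected components presolver in polynomial size precisely when cuts alone solve one copy. Otherwise the number of leaves is exponential, even with dense disjunctions and unlimited cuts of a fixed order. For different components with few integer variables of bounded range, the number of hard components determines the logarithm of the number of leaves up to a constant factor. With growing ranges, disjunctions that mix the components can save an exponential factor.

Two questions remain. Our constants are small, and we do not know the exact growth rate for a given hard component. We also do not know whether a similar dichotomy holds when the rank of the cuts is bounded. Such a result could cover mixed-binary components and positive optimality gaps, where unlimited cuts always suffice.
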